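# Sparse Principal Component Analysis with $o(k/\varepsilon)$ Nonzero Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Principal Component Analysis (SPCA) asks for a unit vector with at most $k$ nonzero entries that captures as much variance of a covariance matrix $A$ as possible. Chowdhury, Drineas, Woodruff and Zhou achieved additive error $3\varepsilon\operatorname{Tr}(A)$ in polynomial time using $k/\varepsilon^3$ nonzero entries. We reduce the sparsity to $k/(\varepsilon\log^{2-o(1)}(1/\varepsilon))$, deterministically and for every positive semidefinite input. This is beyond what the standard semidefinite relaxation can certify: we prove that $\Theta(k/\varepsilon)$ entries are necessary and sufficient to match its value. At the price of a worse dependence on $\varepsilon$, our method also replaces $\operatorname{Tr}(A)$ by the trace of the optimal $k\times k$ submatrix, which can be smaller by a factor of $n/k$. Finally, we attain error $\varepsilon\operatorname{Tr}(A)$ with only $k$ entries using $O(e^{1/\varepsilon})$ matrix-vector products. The order of this exponent is optimal under Gap-ETH.

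## 1 Introduction

A principal component usually involves every feature of the data, which makes it hard to interpret. SPCA addresses this by limiting the number of features a component may use. Given a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$ and an integer $k$, the problem is

$$\mathcal Z^*=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{1}$$

Since (1) is NP-hard, it is natural to trade sparsity for accuracy. Theorem 2.1 of Chowdhury et al. [CDWZ20] finds a unit vector $z$ with $\|z\|_0\le k/\varepsilon^3$ and $z^\top Az\ge\mathcal Z^*-3\varepsilon\operatorname{Tr}(A)$. We know of no better published sparsity for this error in time $\operatorname{poly}(n,1/\varepsilon)$.

**Notation.** Write $A=B^\top B$ and let $b_1,\dots,b_n$ be the columns of $B$. For $T\subseteq[n]$, let $A_T$ be the principal submatrix on $T$, and put

$$Q_T=\sum_{i\in T}b_ib_i^\top,\qquad \lambda(T)=\lambda_{\max}(Q_T)=\lambda_{\max}(A_T),\qquad\lambda(\emptyset)=0.$$

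The top eigenvector of $A_T$, padded with zeros, is a $|T|$-sparse unit vector of value $\lambda(T)$. Fix an optimal $x^*$ with support $S^*$, and let

$$\tau^*=\operatorname{Tr}(A_{S^*})\le\min\{\operatorname{Tr}(A),\ k\max_iA_{ii}\}.$$

Unmarked norms are Euclidean or spectral, and $\tilde O$ hides powers of $\log(1/\varepsilon)$. We count real arithmetic operations and treat symmetric eigendecomposition as an exact polynomial-time primitive. Randomized algorithms succeed with probability at least $2/3$.

### 1.1 Our Contributions

Our main algorithm, `spca-grow` (Section 2), keeps the coordinates of largest variance and eliminates them by a Schur complement. It then collects the remaining useful coordinates by repeated thresholding. Section 3 adds a randomized thresholding step. The table summarizes the guarantees.

| Result | Additive error | Sparsity | Time |
|---|---|---|---|
| [CDWZ20] | $3\varepsilon\operatorname{Tr}(A)$ | $k/\varepsilon^3$ | $\operatorname{poly}(n,1/\varepsilon)$ |
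| **Theorem 2.1(a)** | $\varepsilon\operatorname{Tr}(A)$ | $k/(\varepsilon\log^{2-o(1)}(1/\varepsilon))$ | $\operatorname{poly}(n,1/\varepsilon)$ |
| Theorem 3.2 | $\varepsilon\operatorname{Tr}(A)$ | $k$ | $O(e^{1/\varepsilon}(\operatorname{nnz}(A)+n))$ |
| [APKD15, CPR16] | $\varepsilon k\max_iA_{ii}$ | $k$ | $n^{\operatorname{poly}(1/\varepsilon)}$ |
| **Theorem 2.1(b)** | $\varepsilon\tau^*$ | $k\,2^{\tilde O(\varepsilon^{-1/2})}$ | $\operatorname{poly}(n,1/\varepsilon)$ |
| Theorem 3.3 | $\varepsilon\tau^*$ | $O(k/\varepsilon^2)$ | $2^{\tilde O(\varepsilon^{-3/2})}\operatorname{poly}(n)$ |

Replacing $\operatorname{Tr}(A)$ by $\tau^*$ matters for correlation matrices. There $\operatorname{Tr}(A)=n$ and $\mathcal Z^*\le k$, so error $\varepsilon\operatorname{Tr}(A)$ is vacuous unless $\varepsilon<k/n$. In contrast, $\varepsilon\tau^*\le\varepsilon k$.

Section 4 shows that $\Theta(k/\varepsilon)$ is the exact sparsity needed to round the standard semidefinite programming (SDP) relaxation. Section 5 proves three conditional lower bounds:

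- Sparsity $k/\varepsilon^{1/2-\gamma}$ is unattainable in Theorem 2.1(a).
- The exponent $1/\varepsilon$ in Theorem 3.2 is optimal up to a constant.
- The sparsity in Theorems 2.1(b) and 3.3 cannot be lowered to $k$.

### 1.2 Prior work

The SDP relaxation is due to [dEJL07]. Diagonal thresholding was analyzed in the spiked model in [JL09], and [KSTZ26] treats covariances with a sparse leading eigenvector. For arbitrary inputs, multiplicative guarantees appear in [CPR16, DZ25]. These are incomparable with additive guarantees.

Low-rank enumeration [PDK13, APKD15] gives exactly $k$-sparse solutions. Applying the net search of [APKD15] to the best rank-$O(1/\varepsilon)$ approximation of $A$ yields error $\varepsilon\operatorname{Tr}(A)$ in time $(1/\varepsilon)^{O(1/\varepsilon)}\operatorname{poly}(n)$. Theorem 3.2 removes the logarithm from this exponent.

The work closest to our technique is by Iakovidis and Pensia [IP26]. They observe that a vertex of high degree in the graph of large entries already gives a good sparse vector, and that otherwise one can search balls in this graph. Radius $r$ gives sparsity $k^{O(r)}$ and value $k^{-1/(2r)}\mathcal Z^*$. We use the same dichotomy. Our additions are a weighted growth rule whose cost per round is independent of $k$, and a Schur complement reduction that makes the rule useful for trace error.

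We also borrow several standard tools:

- Chebyshev polynomials, as in Krylov analyses [MM15];
- the Gaussian shift argument behind the dual Sudakov inequality [LT91];
- Maurey's sampling argument (see [Bar15]);
- planted clique as a source of hardness [BR13];
- the addition of an all-ones matrix to flatten an optimizer [CPR16].

## 2 SPCA via Iterated Thresholding

Let $H$ index the $h$ largest diagonal entries of $A$ (all of them if $h\ge n$), and let $L=[n]\setminus H$. Put $\tau_h=\operatorname{Tr}(A_{S^*\setminus H})$. Since $Q_{H\cup S^*}=Q_H+Q_{S^*\setminus H}$,

$$\mathcal Z^*\le\lambda(H\cup S^*)\le\lambda(H)+\tau_h,\qquad \tau_h\le\min\{\tau^*,\ k\operatorname{Tr}(A)/h\}.\tag{2}$$

Thus $h=\lceil k/\varepsilon\rceil$ coordinates already suffice for error $\varepsilon\operatorname{Tr}(A)$. This elementary observation may be folklore. Our goal is to reduce the loss $\tau_h$ by any prescribed factor while adding few coordinates.

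The main subroutine takes a PSD matrix $M$ and parameters $\kappa\ge1$ and $\delta\in(0,1]$. Define

$$\omega_i=\frac{M_{ii}}\kappa+\frac1k,\qquad \omega(T)=\sum_{i\in T}\omega_i,\qquad N(i)=\Big\{j:\ |M_{ij}|\ge\frac\delta8\sqrt{\omega_i\omega_j}\Big\},$$

$$\Delta=\frac{64\kappa}{\delta^2},\qquad\theta=\frac{\delta^2}{1024\kappa^4},\qquad r=\Big\lceil\frac{2\log_2(16\kappa)}{\sqrt\delta}\Big\rceil,\qquad W=\Delta\Big(1+\frac\Delta\theta\Big)^r.$$

Note that $\log W=O(\delta^{-1/2}\log^2(2\kappa/\delta))$, independently of $k$ and $n$.

> **Algorithm 1:** `grow`$(M,k,\kappa,\delta)$
> 1. If $\omega(N(i))\ge\Delta$ for some $i$, return any $\min\{|N(i)|,\lceil k\Delta\rceil\}$ elements of $N(i)$ as a single set.
> 2. Otherwise, for each seed $i$, set $T_0=N(i)$. For $a=0,\dots,r-1$, set
> $$T_{a+1}=T_a\cup\{j:\ \omega(N(j)\cap T_a)\ge\theta\}.$$
> Return the sets $T_r$, one for each seed.

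> **Algorithm 2:** `spca-grow`$(A,k,h,t)$
> 1. Start with the candidate $H$, or with $\{1\}$ if $h=0$.
> 2. Let $\mathcal E=\{2^aA_{ii}/t:\ i\in L,\ A_{ii}>0,\ a=0,\dots,\lceil\log_2k\rceil\}$.
> 3. For each $\eta\in\mathcal E$ and $m\in[t]$, put $\mu=\lambda(H)+m\eta$ and
> $$M=\mu^{-1}\big(A_L+A_{LH}(\mu I-A_H)^{-1}A_{HL}\big).$$
> Add the candidate $H\cup T$ for each set $T$ returned by `grow`$(M,k,t,1/t)$.
> 4. Return the padded top eigenvector of $A_U$, for the candidate $U$ maximizing $\lambda(U)$.

**Theorem 2.1.** *For every PSD matrix $A$ and all integers $h\ge0$ and $t\ge2$, Algorithm 2 runs in deterministic time $\operatorname{poly}(n,t)$. Its output is a unit vector $z$ with*

$$\|z\|_0\le h+k\,2^{O(\sqrt t\log^2t)},\qquad z^\top Az\ge\mathcal Z^*-\frac{4\tau_h}t.$$

*Consequently, for $\varepsilon\in(0,1/16]$, each of the following is achievable in time $\operatorname{poly}(n,1/\varepsilon)$:*

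*(a) $z^\top Az\ge\mathcal Z^*-\varepsilon\operatorname{Tr}(A)$, with*
$$\|z\|_0=O\Big(\frac k\varepsilon\cdot\frac{(\log\log(1/\varepsilon))^4}{\log^2(1/\varepsilon)}\Big);$$

*(b) $z^\top Az\ge\mathcal Z^*-\varepsilon\tau^*$, with $\|z\|_0\le k\,2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$.*

For the right guess of $\mu$, the Schur complement turns $S^*\setminus H$ into a submatrix with trace at most $t$ and top eigenvalue at least $1+1/t$. It then suffices to find a small submatrix with top eigenvalue at least one. The following lemma does this.

**Lemma 2.2.** *If Algorithm 1 stops in Step 1, its output satisfies $\lambda_{\max}(M_T)\ge1$ and $|T|\le\lceil k\Delta\rceil$. Otherwise:*

*(i) every returned set satisfies $|T|\le kW$ and $\operatorname{Tr}(M_T)\le\kappa W$;*

*(ii) for every $S$ with $|S|\le k$, $\operatorname{Tr}(M_S)\le\kappa$ and $\lambda_{\max}(M_S)\ge1+\delta$, some returned set satisfies $\lambda_{\max}(M_{S\cap T})\ge1$.*

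A coordinate is admitted only when its neighbors in the current set have substantial total weight, so double counting controls the growth. The entries ignored by this rule have small Frobenius norm on $S$. Hence $M_S$ is nearly block tridiagonal, and a Chebyshev polynomial produces a good vector within the first $r+1$ blocks. Both proofs are in Appendix A.

**Replacing the trace by a Schatten norm.** Fix $p\ge1$ and let $s=(\operatorname{Tr}A^p)^{1/p}$. Let $A'$ be the positive part of $A-(\varepsilon s/2)I$. Then

$$A'\preceq A\preceq A'+(\varepsilon s/2)I,\qquad \operatorname{Tr}(A')\le s(2/\varepsilon)^{p-1}.$$

Applying part (a) to $A'$ with accuracy $(\varepsilon/2)^p$ therefore gives error $\varepsilon s$ with sparsity $o(k/\varepsilon^p)$ as $\varepsilon\to0$. In particular, error $\varepsilon\|A\|_F$ needs only $o(k/\varepsilon^2)$ entries.

## 3 SPCA via Randomized Thresholding

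For a vector $w$, let $\operatorname{top}_k(w)$ keep its $k$ entries of largest magnitude and normalize the result. Set $\operatorname{top}_k(0)=e_1$.

**Lemma 3.1.** *Let $x$ be a $k$-sparse unit vector and let $z=\operatorname{top}_k(B^\top u)$. For every $c\in\mathbb R$,*
$$z^\top Az\ge x^\top Ax-\|Bx-cu\|^2.$$

*Proof.* If $B^\top u=0$, the right side is nonpositive. Otherwise put $v=u/\|u\|$. Then

$$z^\top Az\ge\langle z,B^\top v\rangle^2\ge\langle x,B^\top v\rangle^2=\|Bx\|^2-\min_c\|Bx-cu\|^2.\qquad\square$$

**Theorem 3.2.** *Draw $\lceil4e^{1/\varepsilon}\rceil$ independent vectors $g\sim\mathcal N(0,I_n)$. With probability at least $2/3$, the best of the vectors $z=\operatorname{top}_k(Ag)$ satisfies $z^\top Az\ge\mathcal Z^*-\varepsilon\operatorname{Tr}(A)$.*

*Proof.* The symmetric set $K=\{g:\|Bg\|^2\le2\operatorname{Tr}(A)\}$ has Gaussian measure at least $1/2$ by Markov's inequality. Put $c=\sqrt{\varepsilon/2}$ and $a=x^*/c$. By symmetry,

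$$\Pr[g-a\in K]=e^{-\|a\|^2/2}\,\mathbb E\big[\mathbf 1_K(g)\cosh\langle a,g\rangle\big]\ge\tfrac12e^{-1/\varepsilon}.$$

On this event $\|Bx^*-cBg\|^2\le\varepsilon\operatorname{Tr}(A)$, and Lemma 3.1 applies with $u=Bg$. All trials fail with probability at most $e^{-2}$. $\square$

Sampling inside the sets produced by `grow` makes the sparsity in Theorem 2.1(b) polynomial in $1/\varepsilon$.

**Theorem 3.3.** *For $\varepsilon\in(0,1/2]$, a randomized algorithm finds a unit vector $z$ with $\|z\|_0=O(k/\varepsilon^2)$ and $z^\top Az\ge\mathcal Z^*-\varepsilon\tau^*$, in time $2^{O(\varepsilon^{-3/2}\log^2(1/\varepsilon))}\operatorname{poly}(n)$.*

The algorithm and its analysis are in Appendix A.

## 4 SPCA via SDP Relaxation: Tight Sparsity Bounds

The standard relaxation of (1) is

$$\max\Big\{\operatorname{Tr}(AZ):\ Z\succeq0,\ \operatorname{Tr}(Z)\le1,\ \sum_{i,j}|Z_{ij}|\le k\Big\}.\tag{3}$$

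The rounding guarantee of [CDWZ20] depends on how well $Z$ is approximated by a rank-one matrix. For trace error, no such parameter is needed.

> **Algorithm 3:** `spca-round`$(A,Z,h)$
> 1. Let $\Lambda=\operatorname{Tr}(AZ)$, and define $H$ and $L$ as in Section 2.
> 2. Let $P$ project onto the eigenvectors of $Q_H$ with eigenvalue above $\Lambda/4$. Put $Y=PBZB^\top P$ and $\sigma_j=(b_j^\top Yb_j)^{1/2}$.
> 3. Let $T$ consist of the $\min\{h,|L|\}$ indices in $L$ with largest $\sigma_j$. Return the padded top eigenvector of $A_{H\cup T}$.

**Theorem 4.1.** *(a) For every feasible $Z$ and $h=\lceil12k/\varepsilon\rceil$, Algorithm 3 returns a $2h$-sparse unit vector of value at least $\operatorname{Tr}(AZ)-\varepsilon\operatorname{Tr}(A)$.*

*(b) For all $s\ge k\ge4$, there are a PSD matrix $A\neq0$ and a feasible rank-one $Z$ such that every $s$-sparse unit vector has value at most $\operatorname{Tr}(AZ)-\frac{k}{34s}\operatorname{Tr}(A)$.*

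*Proof.* (a) Normalize $\operatorname{Tr}(A)=1$ and put $\ell=\max\{\lambda(H\cup T),\Lambda/2\}$. We may assume $\ell<\Lambda$, since otherwise the claim is immediate. Then $H\cup T\ne[n]$, so $|T|=h$.

Let $x\sim\mathcal N(0,Z)$. Split $x_H=x'+x''$, where $x'$ is the projection onto the eigenvectors of $A_H$ with eigenvalue above $\Lambda/4$. Then $PB_Hx_H=B_Hx'$.

All entries of $A_L$ are at most $1/h$ in magnitude, so $\mathbb E\|B_Lx_L\|^2\le k/h$. Hence

$$\mathbb E\|(I-P)Bx\|^2\le2\mathbb E\|B_Hx''\|^2+2k/h\le\ell\,\mathbb E\|x''\|^2+2k/h.\tag{4}$$

Now put $y=PBx$, so that $\mathbb E yy^\top=Y$. Let $\tilde x=(x',x_L)$ and $\sigma=\min_{j\in T}\sigma_j$. Define $c_j=0$ on $H$. On $L$, define $c_j=\sigma/\sigma_j$ if $\sigma_j>\sigma$, and $c_j=1$ otherwise. With $w=\sum_{j\in L}c_jx_jb_j$,

$$\|y\|^2=\sum_j\tilde x_j(1-c_j)\langle y,b_j\rangle+\langle y,w\rangle.\tag{5}$$

For the first term, $(\sigma_j-\sigma)^2\le\sigma_j^2-\sigma^2$ on $T$ gives

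$$\sum_j(1-c_j)^2\sigma_j^2\le\operatorname{Tr}(YQ_{H\cup T})-h\sigma^2\le\ell\operatorname{Tr}(Y)-h\sigma^2.$$

For the second term, $|c_ic_jb_i^\top Yb_j|\le\sigma^2$ gives $\mathbb E\,w^\top Yw\le k\sigma^2$. Also, $y$ lies in the range of $Y$ almost surely, and $\mathbb E\,y^\top Y^+y=\operatorname{rank}(Y)\le4/\Lambda$. By Cauchy–Schwarz, $\mathbb E\langle y,w\rangle\le2\sigma\sqrt{k/\Lambda}$.

Double (5), take expectations, and apply $2ab\le\ell a^2+b^2/\ell$ to each summand. After subtracting $\operatorname{Tr}(Y)$,

$$\operatorname{Tr}(Y)\le\ell\,\mathbb E\|\tilde x\|^2-\frac{h\sigma^2}\ell+4\sigma\sqrt{\frac k\Lambda}\le\ell\,\mathbb E\|\tilde x\|^2+\frac{4k\ell}{h\Lambda}.$$

Adding (4) yields $\Lambda\le\ell+6k/h\le\ell+\varepsilon/2$. Thus either $\lambda(H\cup T)\ge\Lambda-\varepsilon/2$ or $\Lambda\le\varepsilon$. Both imply the claim.

(b) Put $N=\lceil16s^2/k\rceil$ and $A=aa^\top$, where $a=(1,N^{-1/2},\dots,N^{-1/2})\in\mathbb R^{N+1}$. Then $\operatorname{Tr}(A)=2$. Let $u=\frac12\sqrt{k/N}\le1$ and

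$$x=(1,uN^{-1/2},\dots,uN^{-1/2})/\sqrt{1+u^2}.$$

This is a unit vector with $\|x\|_1\le1+\sqrt k/2\le\sqrt k$. So $Z=xx^\top$ is feasible, and its value is $(1+u)^2/(1+u^2)\ge1+u$.

An $s$-sparse unit vector has value at most $1+s/N\le1+u/2$. Since $N\le17s^2/k$, the gap is at least $u/2\ge k/(17s)$. $\square$

**Interpretation of the guarantee.** Part (b) also limits any analysis that uses the sparsity of $x^*$ only through $\|x^*\|_1\le\sqrt k$, as the proof of Theorem 2.1 in [CDWZ20] does. No such analysis can give sparsity $o(k/\varepsilon)$. Our Theorem 2.1(a) avoids this limit by using the trace on the support of $x^*$.

## 5 Lower Bounds

We use three standard assumptions, each against randomized algorithms.

- **Planted clique.** For no fixed $a>0$ can a polynomial-time algorithm distinguish, with constant advantage, $G(n,1/2)$ from the same graph with a planted clique of size $\lceil n^{1/2-a}\rceil$.
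- **Gap-ETH** [Din16, MR17], in its bounded-occurrence form. There are constants $d,\gamma>0$ for which the following cannot be done in time $2^{o(m)}$: given a 3-CNF with $m$ clauses and at most $d$ occurrences per variable, distinguish satisfiability from the case where every assignment violates at least $\gamma m$ clauses.
- **W[1] is not fixed-parameter tractable.** Equivalently, Multicolored $q$-Clique has no $f(q)\operatorname{poly}(n)$-time algorithm [FHRV09].

**Theorem 5.1.** *Under the respective assumptions, no algorithm achieves:*

*(a) error $\varepsilon\operatorname{Tr}(A)$ and sparsity $O(k/\varepsilon^{1/2-\gamma})$ in time $\operatorname{poly}(n,1/\varepsilon)$, for any fixed $\gamma\in(0,1/2)$;*

*(b) error $\varepsilon\operatorname{Tr}(A)$ and sparsity $k$ in time $2^{o(1/\varepsilon)}\operatorname{poly}(n)$;*

*(c) error $\varepsilon k\max_iA_{ii}$ and sparsity $k$ in time $f(\varepsilon)\operatorname{poly}(n)$, for any computable $f$.*

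Part (c) covers the smaller error $\varepsilon\tau^*$ as well. It also shows that the exponent of $n$ in the additive scheme of [APKD15] must grow as $\varepsilon\to0$. The proofs are in Appendix B.

## 6 Conclusion, limitations, and future work

Trace-additive SPCA needs only $o(k/\varepsilon)$ nonzero entries in polynomial time. For fixed $\varepsilon$, $O(k)$ entries suffice for an error that depends only on the optimal support.

We have not determined the optimal exponent of $1/\varepsilon$ in Theorem 2.1(a). Under planted clique it lies in $[1/2,1]$. The logarithmic saving is asymptotic and has large constants, so at moderate accuracy the bound (2) is the practical one. We have not run experiments. It is also open whether error $\varepsilon\tau^*$ is attainable with sparsity $k\operatorname{poly}(1/\varepsilon)$ in time $\operatorname{poly}(n,1/\varepsilon)$.

## Appendix A. SPCA via iterated and randomized thresholding: Proofs

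### Proof of Lemma 2.2

We repeatedly use $M_{ii}\le\kappa\omega_i$ and its consequence $M_{ij}^2\le\kappa^2\omega_i\omega_j$.

**Stopping in Step 1.** Every weight is at least $1/k$, so the returned set has $\omega(T)\ge\Delta$. Since $N(i)\ne\emptyset$, we have $M_{ii}>0$. Write $M$ as a Gram matrix, and use its normalized $i$-th vector as a test direction. This gives

$$\lambda_{\max}(M_T)\ge\sum_{j\in T}\frac{M_{ij}^2}{M_{ii}}\ge\frac{(\delta/8)^2\,\omega_i\,\Delta}{\kappa\omega_i}=1.$$

**Part (i).** Now every neighborhood has weight below $\Delta$. The neighbor relation is symmetric, so

$$\theta\,\omega(T_{a+1}\setminus T_a)\le\sum_j\omega_j\,\omega(N(j)\cap T_a)=\sum_{l\in T_a}\omega_l\,\omega(N(l))\le\Delta\,\omega(T_a).$$

Hence $\omega(T_r)\le W$, which gives both bounds.

**Part (ii).** We have $\omega(S)\le2$. All vectors and matrices below are indexed by $S$.

*Choosing a seed.* Obtain $\widehat M$ from $M_S$ by zeroing the entries $(i,j)$ with $j\notin N(i)$. Then

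$$\|M_S-\widehat M\|_F\le(\delta/8)\,\omega(S)\le\delta/4.$$

So $\widehat M$ has a unit eigenvector $x$ with eigenvalue $\nu\ge1+3\delta/4$. Choose $i\in S$ with $x_i^2\ge\omega_i/2$, and consider the sets grown from this seed. Row $i$ of $\widehat M$ is supported on $S\cap T_0$ and has norm at most $\kappa\sqrt{2\omega_i}$. Therefore

$$\sqrt{\omega_i/2}\le|(\widehat Mx)_i|\le\kappa\sqrt{2\omega_i}\,\|x_{S\cap T_0}\|.$$

The normalized restriction $y$ of $x$ to $S\cap T_0$ thus satisfies $\langle x,y\rangle\ge1/(2\kappa)$.

*A block tridiagonal approximation.* Define the level of $j\in S$ as the least $a\le r$ with $j\in T_a$, or as $r+1$ if there is none. Obtain $K$ from $\widehat M$ by zeroing the entries between levels that differ by at least two.

If $j$ has level $a\ge2$, then $j\notin T_{a-1}$, so $\omega(N(j)\cap T_{a-2})<\theta$. The deleted entries joining $j$ to lower levels therefore have squared sum at most $\kappa^2\omega_j\theta$. Summing over $j$ and using symmetry,

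$$\|\widehat M-K\|_F\le2\kappa\sqrt\theta=\frac\delta{16\kappa}.$$

Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at least $1+\delta/2$. Every other eigenvalue is at distance at least $\delta/4$ from $\nu$, while $\|(K-\nu I)x\|\le\delta/(16\kappa)$. It follows that $\|(I-\Pi)x\|\le1/(4\kappa)$, and so

$$\|\Pi y\|\ge\langle y,\Pi x\rangle\ge\frac1{4\kappa}.\tag{6}$$

*The Chebyshev argument.* Suppose that $\lambda_{\max}(M_{S\cap T_r})<1$. Obtain $K'$ from $K$ by zeroing the rows and columns of level $r+1$. Since $M$ is PSD,

$$\|K'\|\le1+\delta/4+\delta/16=:b.$$

The vector $y$ is supported on level zero, and each multiplication by $K$ advances at most one level. Hence $p(K)y=p(K')y$ for every polynomial $p$ of degree at most $r$.

Let $C_r$ be the Chebyshev polynomial of degree $r$. It is bounded by one in magnitude on $[-1,1]$ and increasing on $[1,\infty)$. It also satisfies $C_r(1+u)\ge\frac12(1+\sqrt{2u})^r$ for $u\ge0$. Thus

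$$C_r(1+\delta/8)\ge\tfrac12(1+\sqrt\delta/2)^r\ge\tfrac12\,2^{r\sqrt\delta/2}\ge8\kappa.$$

Since $(1+\delta/2)/b\ge1+\delta/8$, inequality (6) gives

$$1\ge\|C_r(K'/b)y\|=\|C_r(K/b)y\|\ge8\kappa\,\|\Pi y\|\ge2,$$

a contradiction. $\square$

### Proof of Theorem 2.1

There are $O(nt\log(2k))$ calls to `grow`, each taking time $\operatorname{poly}(n,t)$. The sparsity bound follows from Lemma 2.2 with $\kappa=t$ and $\delta=1/t$.

Put $S=S^*\setminus H$ and $\bar\lambda=\lambda(H\cup S)\ge\mathcal Z^*$. If $\tau_h=0$, the initial candidate suffices by (2). Otherwise, $\tau_h$ lies between the largest diagonal entry on $S$ and $k$ times that entry. Some $\eta\in\mathcal E$ therefore satisfies

$$\tau_h\le t\eta\le2\tau_h.$$

If $\bar\lambda<\lambda(H)+2\eta$, the initial candidate again suffices. Otherwise take $m=\lfloor(\bar\lambda-\lambda(H))/\eta\rfloor-1$. By (2), $m\in[t]$, and the corresponding $\mu$ satisfies

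$$\bar\lambda-2\eta<\mu\le\bar\lambda-\eta,\qquad R:=\mu I-Q_H\succeq\eta I.$$

The Woodbury identity shows that the matrix in Step 3 is $M=B_L^\top R^{-1}B_L$. Consequently $M$ is PSD and $\operatorname{Tr}(M_S)\le\tau_h/\eta\le t$. Moreover, for $T\subseteq L$,

$$\lambda_{\max}(M_T)=\max_{v\ne0}\frac{v^\top Q_Tv}{v^\top Rv}.\tag{7}$$

Let $v$ be a unit top eigenvector of $Q_H+Q_S$, and put $\rho=v^\top Q_Sv\le t\eta$. Then

$$0<v^\top Rv=\mu-\bar\lambda+\rho\le\rho-\eta.$$

By (7), $\lambda_{\max}(M_S)\ge\rho/(\rho-\eta)\ge1+1/t$.

Lemma 2.2 now supplies a returned set $T$ with $\lambda_{\max}(M_T)\ge1$. By (7) again,

$$\lambda(H\cup T)\ge\mu\ge\mathcal Z^*-2\eta\ge\mathcal Z^*-4\tau_h/t.$$

For (a), take

$$t=\max\Big\{2,\Big\lfloor\frac{c\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^4}\Big\rfloor\Big\},\qquad h=\Big\lceil\frac{4k}{t\varepsilon}\Big\rceil.$$

By (2), the error is at most $\varepsilon\operatorname{Tr}(A)$. For a small enough absolute constant $c$, the additional sparsity $k\,2^{O(\sqrt t\log^2t)}$ is $O(k/\sqrt\varepsilon)$, which is within the stated bound. For (b), take $h=0$ and $t=\lceil4/\varepsilon\rceil$. $\square$

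### Proof of Theorem 3.3

**The algorithm.** Put $h=0$ and $t=\lceil6/\varepsilon\rceil$, and start with the candidate $e_1$. For every $\eta\in\mathcal E$ and $m\in[t]$, put $\mu=m\eta$ and call `grow`$(A/\mu,k,t/m,1/m)$. In each call $\Delta\le64t^2$ and $\log W=O(\sqrt t\log^2t)$.

If the call stops in Step 1, keep the top eigenvector on its output. This vector has at most $64kt^2$ nonzero entries.

Otherwise, for each returned $T$ with $\operatorname{Tr}(A_T)>0$, repeat the following trial $\lceil8(2tW)^{2t}\rceil$ times. Draw $2t$ independent pairs $(i,s)\in T\times\{\pm1\}$ from the distribution

$$q(i,s)=\frac{A_{ii}}{2\operatorname{Tr}(A_T)}.$$

Let $u$ be the average of the vectors $s\,b_i/\|b_i\|$, and keep $\operatorname{top}_k(B^\top u)$. Return the best vector kept. The running time and sparsity are as claimed.

**Accuracy.** We may assume $\tau^*>0$. Choose $\eta\in\mathcal E$ with $\tau^*\le t\eta\le2\tau^*$. If $\mathcal Z^*<2\eta$, every unit vector suffices.

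Otherwise take $m=\lfloor\mathcal Z^*/\eta\rfloor-1\in[t]$. Then $\mu\ge\mathcal Z^*-2\eta$, and $S^*$ satisfies the hypotheses of Lemma 2.2(ii). If this call stops in Step 1, we are done. If not, some returned $T$ satisfies

$$\lambda(S^*\cap T)\ge\mu,\qquad\operatorname{Tr}(A_T)\le\mu tW.$$

Let $x$ be a unit top eigenvector on $S^*\cap T$, and put $c=\sum_i|x_i|\|b_i\|$. The triangle and Cauchy–Schwarz inequalities give $\mu\le c^2\le\tau^*$.

Consider the distribution $p(i,\operatorname{sign}x_i)=|x_i|\|b_i\|/c$. If the pairs were drawn from $p$, we would have

$$\mathbb E[cu]=Bx,\qquad\mathbb E\|cu-Bx\|^2\le\frac{c^2}{2t}\le\frac\eta2.$$

The event $F=\{\|cu-Bx\|^2\le\eta\}$ would then have probability at least $1/2$. Moreover,

$$\sum_{i,s}\frac{p(i,s)^2}{q(i,s)}\le\frac{2\operatorname{Tr}(A_T)}{c^2}\le2tW.$$

Cauchy–Schwarz on the product space gives $\Pr_q[F]\ge\frac14(2tW)^{-2t}$. So some trial satisfies $F$ with probability at least $1-e^{-2}$. By Lemma 3.1, its value is at least

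$$\mu-\eta\ge\mathcal Z^*-3\eta\ge\mathcal Z^*-\varepsilon\tau^*.\qquad\square$$

## Appendix B. Lower bounds: Proofs

### Proof of Theorem 5.1(a)

Let $k=\lceil n^{1/2-\gamma/2}\rceil$, and let $X$ be the $\pm1$ adjacency matrix of the input graph, with zero diagonal. Put $A=X+3\sqrt n\,I$ and $\varepsilon=k/(12n^{3/2})$. The permitted error is $k/4$. The permitted sparsity is

$$s=O\big(k\,n^{(1+\gamma/2)(1/2-\gamma)}\big)=o(k^2/\log n).$$

Answer "planted" if $A$ is not PSD, or if the algorithm returns an $s$-sparse unit vector with $z^\top Xz\ge k/2$.

A planted clique gives $\mathcal Z^*\ge3\sqrt n+k-1$. So the test accepts a planted graph with probability at least $2/3$.

For $G(n,1/2)$, the standard bound $\|X\|\le3\sqrt n$ holds with probability $1-o(1)$. Apply Hoeffding's inequality and a union bound over the at most $n^s$ supports, using a $1/4$-net of size $9^s$ for each. With probability $1-o(1)$, this gives

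$$\max_{|T|\le s}\|X_T\|=O(\sqrt{s\log n})=o(k).$$

The test therefore rejects with probability $1-o(1)$. $\square$

The remaining two parts use the following lemma, in which $J$ is the all-ones matrix.

**Lemma B.1.** *Let $G\succeq0$ and $A=G+\beta J/k$. If $|S|=k$ and $\|G_S\|\le g<\beta$, then*

$$0\le\lambda(S)-\beta-\frac{\mathbf 1_S^\top G\mathbf 1_S}k\le\frac{g^2}{\beta-g}.$$

*Proof.* The vector $u=\mathbf 1_S/\sqrt k$ gives the lower bound. Any unit vector on $S$ has the form $au+w$, with $w\perp u$ and $a^2=1-b^2$ for $b=\|w\|$. Its value is at most

$$\beta(1-b^2)+u^\top Gu+2gb+gb^2.$$

Maximizing over $b$ gives the upper bound. $\square$

### Proof of Theorem 5.1(b)

Given a formula with $k$ clauses, create one vertex for each literal occurrence. Join two occurrences if they share a clause or contradict each other. The graph has at most $3k$ vertices and maximum degree at most $D=d+2$.

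If the formula is satisfiable, the graph has an independent set of size $k$. In the other case, every independent set has size at most $(1-\gamma)k$. Then every $k$-set spans at least $\gamma k$ edges, since deleting one endpoint per edge leaves an independent set.

Let $G$ be $DI$ minus the adjacency matrix, so that $0\preceq G\preceq2DI$. Put $\beta=2D+4D^2/\gamma$ and $A=G+\beta J/k$. By Lemma B.1, the two cases give

$$\mathcal Z^*\ge\beta+D\qquad\text{and}\qquad\mathcal Z^*\le\beta+D-\gamma,$$

respectively. Accuracy $\varepsilon=\gamma/(2\operatorname{Tr}(A))=\Theta(1/k)$ distinguishes them. A running time of $2^{o(1/\varepsilon)}\operatorname{poly}(n)$ would therefore refute Gap-ETH. $\square$

### Proof of Theorem 5.1(c)

Take an instance of Multicolored $q$-Clique with $q\ge3$. Number the $m=\binom q2$ pairs of colors, and call the pair joined by an edge its type. We may assume that every type occurs. Put

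$$K=(m+1)^{m+1},\qquad s_j=K+(m+1)^j,\qquad k=\sum_{j=1}^ms_j.$$

The only nonnegative integer solution of $\sum_jn_js_j=k$ is $n_1=\dots=n_m=1$. Indeed, $k<(m+1)K$ forces $\sum_jn_j\le m$. Reducing modulo $K$ then gives $\sum_jn_j(m+1)^j=\sum_j(m+1)^j$, and base-$(m+1)$ expansions are unique.

Assign orthonormal vectors $p_v$ and $p_e$ to the vertices and edges, and let $\alpha^2=1/(32m^2)$. For an edge $e=uv$ of type $j$, create $s_e=s_j$ coordinates, each carrying the vector

$$s_e^{-1/2}p_e+\alpha s_e^{-1}(p_u+p_v).$$

Let $G$ be the Gram matrix of these vectors. Its diagonal entries are at most one.

Suppose that a $k$-set $S$ takes a fraction $y_e$ of the coordinates of each edge $e$. Then $\sum_es_ey_e=k$, and

$$\Phi(S):=\mathbf 1_S^\top G\mathbf 1_S=\sum_es_ey_e^2+\alpha^2\sum_v\Big(\sum_{e\ni v}y_e\Big)^2.$$

Since $\sum_ey_e\le2m$, the second term is at most $1/2$. There are two cases.

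- If some $y_e$ is fractional, then $s_ey_e(1-y_e)\ge1/2$. The first term is at most $k-1/2$, so $\Phi(S)\le k$.
- Otherwise $S$ selects exactly one edge of each type. The resulting degrees in each color class sum to $q-1$. Their squares therefore sum to an integer at most $q(q-1)^2$, with equality exactly when the edges form a clique.

Thus $\max_S\Phi(S)$ equals $k+\alpha^2q(q-1)^2$ if a multicolored clique exists, and is smaller by at least $\alpha^2$ otherwise.

Put $\beta=k+2k^3/\alpha^2$ and $A=G+\beta J/k$. Lemma B.1 with $g=k$ separates the two cases for $\mathcal Z^*$ by at least $\alpha^2/(2k)$. Since $k\max_iA_{ii}\le k+\beta$, accuracy

$$\varepsilon=\frac{\alpha^2}{4k(k+\beta)}$$

distinguishes them. Both $k$ and $\varepsilon$ depend only on $q$, and the dimension of $A$ is at most $k$ times the number of edges. An $f(\varepsilon)\operatorname{poly}(n)$-time algorithm would therefore make Multicolored Clique fixed-parameter tractable. $\square$
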